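# The Error of the McCormick Relaxation for Robust Sensor Placement in Branched and Looped Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the robust sensor placement model of Carr et al. with one fixed flow pattern. Attack weights and populations vary within a proportion $\varepsilon$ of their central values and keep constant sums, so evaluating a placement is a bilinear program. We ask how the layout of the pipes affects the accuracy of its termwise McCormick relaxation, and we answer this, up to constant factors, for every minor-closed class of layouts that contains all paths. If the expected fraction of the population exposed under the central values is at most $\rho$, the worst additive error has order $\varepsilon^2\rho^2$, $\varepsilon^2\rho^2\log(2/\rho)$, $\varepsilon^2\rho^{3/2}$ or $\varepsilon^2\rho$, according to the class. Branched networks have the second rate and planar networks the third. The constants depend only on the class. When a fixed minor is excluded, one mixed-integer linear program solves the robust problem with a relative error that vanishes with the optimal exposure, and the inner bilinear program has an efficient polynomial-time approximation scheme. The main tool is a weighted separator theorem for reachability in minor-free digraphs.

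## 1 Introduction

Sensors in a water network must be placed without precise knowledge of where a contaminant will enter or where the consumers will be. Carr et al. [6] model both uncertainties by intervals with a constant-sum constraint. The worst case for a given placement is then a bilinear program, which they prove NP-hard. For intervals of relative radius $\varepsilon$, they obtain a $1+\varepsilon^2$ approximation from McCormick's bounds [13].

This guarantee uses no information about the network. Pipes, however, mostly follow streets, so their layouts are branched or nearly planar. The effect of this is not evident, because the objective has a term for every pair of junctions joined by an unmonitored path. Even for a tree, these pairs can form arbitrarily large complete bipartite graphs.

Luedtke, Namazifar and Linderoth [12] and Boland et al. [4] study McCormick's bounds over a box. There the termwise upper bound is the concave envelope when the coefficients are nonnegative, so the error that concerns us comes from the constant sums. El Housni, Foussoul and Goyal [9] approximate bilinear programs over packing polytopes, with factors that depend on the number of constraints. Aubin and Ekeland [3] and Udell and Boyd [18] show that a few linear constraints cause only a small duality gap, but they require a separable objective.

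In this paper we apply McCormick's bounds to each term and measure the error against $\rho$, the expected fraction of the population exposed under the central values. For a minor-closed class of layouts that contains all paths, exactly four cases occur for the worst additive error:

- **path-like networks** (some forest is excluded): order $\varepsilon^2\rho^2$;
- **tree-like networks** (all forests occur, and some planar graph is excluded): order $\varepsilon^2\rho^2\log(2/\rho)$;
- **grid-like networks** (all planar graphs occur, and some graph is excluded): order $\varepsilon^2\rho^{3/2}$; and,
- **unrestricted networks**: order $\varepsilon^2\rho$.

On planar networks the factor $1+\varepsilon^2$ therefore improves to $1+O(\varepsilon^2\sqrt\rho)$, whatever the number of junctions and the weights. The relaxation becomes more accurate as the sensors become more effective.

The third case rests on a separator theorem for reachability. The closest earlier results are the $O(\sqrt m)$ separator theorems for $m$-edge region intersection graphs and induced-minor-free graphs. These were stated by Lee [11] and by Korhonen and Lokshtanov [10], and were proved, after a flaw was found, by Davies et al. [8]. We embed reachability in a region intersection graph of comparable edge weight, using the sampling method of Clarkson and Shor [7]. Since we need arbitrary weights, we then separate this graph directly, adapting the argument of Alon, Seymour and Thomas [1].

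Section 2 defines the relaxation and states the main theorem. Section 3 shows how to round the relaxation, Section 4 constructs the separators, and Section 5 proves the four rates. Section 6 gives two algorithmic consequences, and Section 7 discusses limitations.

## 2 Motivation for a Termwise Relaxation

A network is an acyclic digraph whose arcs give the direction of flow, and its *layout* is the underlying undirected graph. A sensor deletes the arc on which it sits, or the arcs that leave its junction. Let $G$ be the remaining digraph. We put $x_{ij}=1$ if $G$ has a directed path from $i$ to $j$, including the case $i=j$, and $x_{ij}=0$ otherwise. Let $X$ be the set of matrices arising from feasible placements.

Scale the central attack weights $\hat\alpha\ge0$ and populations $\hat\delta\ge0$ so that each sums to 1, and let $0<\varepsilon<1$. The robust problem is $\min_{x\in X}V(x)$, where

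$$V(x)=\max\Big\{\sum_{i,j}\alpha_i\delta_jx_{ij}:\ |\alpha_i-\hat\alpha_i|\le\varepsilon\hat\alpha_i,\ |\delta_j-\hat\delta_j|\le\varepsilon\hat\delta_j,\ \sum_i\alpha_i=\sum_j\delta_j=1\Big\}.$$

The *central exposure* is $\rho(x)=\sum_{i,j}\hat\alpha_i\hat\delta_jx_{ij}$, so $\rho(x)\le V(x)\le1$. We usually fix $x$ and omit it. We also assume $\rho>0$, since otherwise every objective below vanishes.

Create an *attack terminal* of weight $w_i=\hat\alpha_i$ at each junction with $\hat\alpha_i>0$, and a *population terminal* of weight $w_j=\hat\delta_j$ at each junction with $\hat\delta_j>0$. These form disjoint sets $I$ and $J$, the two *sides* of $T=I\cup J$. The *exposure graph* $H$ joins $i\in I$ to $j\in J$ when $x_{ij}=1$. Let $r_t$ be the total weight of the neighbors of $t$, and let $e(Y)$ be the sum of $w_sw_t$ over the edges of $H[Y]$. Then

$$\rho=e(T)=\sum_{i\in I}w_ir_i=\sum_{j\in J}w_jr_j .$$

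Write the uncertain weight of $t$ as $w_t(1+\varepsilon z_t)$. Then $V$ is the maximum of

$$F(z)=\sum_{ij\in H}w_iw_j(1+\varepsilon z_i)(1+\varepsilon z_j)$$

over $\mathcal Z=\{z\in[-1,1]^T:\sum_Iw_iz_i=\sum_Jw_jz_j=0\}$. Replacing each product by the smaller of its two McCormick upper bounds gives

$$\overline F(z)=F(z)+\varepsilon^2\sum_{ij\in H}w_iw_j\min\{(1+z_i)(1-z_j),\,(1-z_i)(1+z_j)\}.\tag{1}$$

This function is concave and piecewise linear, so $\overline V=\max_{\mathcal Z}\overline F$ is the value of a linear program. The two arguments of each minimum are nonnegative and have product at most 1. Hence

$$0\le\overline V-V\le\varepsilon^2\rho.\tag{2}$$

The relaxation in [6] takes the minimum after summing, and this difference matters. Consider $n$ disjoint copies of the path $j'\leftarrow i\to j\leftarrow i'$, with attack terminals $i,i'$, population terminals $j,j'$, and equal weights. Setting $z=1$ at the inner junctions and $z=-1$ at the ends gives that relaxation the value $\rho(1+\frac23\varepsilon+\varepsilon^2)$. By concavity and symmetry, $\overline F$ has a maximizer with one value $a$ at the inner junctions and $-a$ at the ends. Thus

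$$V\le\overline V=\rho\max_{|a|\le1}\big(1+\varepsilon^2+\tfrac23\varepsilon a-\tfrac43\varepsilon^2|a|\big).$$

The relaxation in [6] therefore errs by at least $\frac23\varepsilon^2\rho$ on these paths, for every $n$.

For a class $\mathcal C$ of graphs, let $\Delta_{\mathcal C}(\varepsilon,\rho)$ be the supremum of $\overline V-V$ over all networks with layout in $\mathcal C$, all placements, and all weights with central exposure at most $\rho$.

**Theorem 1** *Let $\mathcal C$ be a minor-closed class that contains all paths. There are constants $c,C>0$, depending only on $\mathcal C$, such that for all $0<\varepsilon<1$ and $0<\rho\le1$,*

$$c\,\varepsilon^2\phi(\rho)\le\Delta_{\mathcal C}(\varepsilon,\rho)\le C\,\varepsilon^2\phi(\rho),$$

*where*

$$\phi(\rho)=\begin{cases}\rho^2&\text{if $\mathcal C$ omits a forest,}\\ \rho^2\log_2(2/\rho)&\text{if $\mathcal C$ contains all forests and omits a planar graph,}\\ \rho^{3/2}&\text{if $\mathcal C$ contains all planar graphs and omits some graph,}\\ \rho&\text{if $\mathcal C$ contains all graphs.}\end{cases}$$

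The proof occupies the next three sections.

## 3 Rounding the Relaxation

An *orientation* $\theta$ assigns to each edge $st$ of $H$ two numbers $\theta_{st},\theta_{ts}\ge0$ with sum 1. Define

$$L_\theta(z)=F(z)+\varepsilon^2\sum_{(s,t)}w_sw_t\,\theta_{st}(1+z_s)(1-z_t),\tag{3}$$

where the sum is over ordered adjacent pairs. Then $\overline F=\min_\theta L_\theta$. The minimum at $z$ is attained precisely when $\theta_{st}=0$ for all adjacent pairs with $z_s>z_t$.

The quadratic terms in (3) cancel. With $o_s=\sum_tw_t\theta_{st}\le r_s$, we have

$$L_\theta(z)=(1+\varepsilon^2)\rho+\sum_sw_s\lambda_sz_s,\qquad\lambda_s=\varepsilon\big[(1-\varepsilon)r_s+2\varepsilon o_s\big].\tag{4}$$

Let $z^0$ maximize $\overline F$ on $\mathcal Z$, and let $\Phi=\{t:|z^0_t|<1\}$. We may assume that $z^0$ takes at most two values on $\Phi$. Indeed, suppose it takes three or more. Then some nonzero direction is supported on $\Phi$, is constant on each level set, and preserves both sums. Along this direction $\overline F$ is affine, and so constant, until two levels meet or a level reaches $\pm1$. Moving to that point reduces the number of values.

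Although $H$ may be dense, the next lemma shows that its fractional part is sparse on the scale of $\rho$.

**Lemma 1** *There is an orientation $\theta$ with the following properties.*

1. *$\theta_{st}=0$ whenever $z^0_s>z^0_t$.*
2. *$L_\theta(z)=\overline V$ for every $z\in\mathcal Z$ that agrees with $z^0$ outside $\Phi$.*
3. *Every $s\in\Phi$ has $o_s\le2\rho$, and also $r_s\le6\rho$ if $\varepsilon\le\frac12$.*

*Consequently, $e(Y)\le2\rho\,w(Y)$ for all $Y\subseteq\Phi$.*

*Proof* The minimax theorem gives $\theta$ with $\max_{\mathcal Z}L_\theta=\overline V$. Since $L_\theta(z^0)\ge\overline F(z^0)=\overline V$, equality holds. This proves property 1 and shows that $z^0$ maximizes $L_\theta$.

It follows that $\lambda_s\le\lambda_t$ whenever $s$ and $t$ are on the same side, $z^0_s<1$ and $z^0_t>-1$. In particular, $\lambda$ is constant on each side of $\Phi$, which proves property 2.

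Let $s\in\Phi$. On its side, $\sum w_t(1+z^0_t)=1$, so the terminals with $z^0_t>-1$ have weight at least $\frac12$. On the same side, $\sum w_t\lambda_t\le\varepsilon(1+\varepsilon)\rho$. Hence $\lambda_s\le2\varepsilon(1+\varepsilon)\rho$, that is,

$$(1-\varepsilon)r_s+2\varepsilon o_s\le2(1+\varepsilon)\rho.$$

Property 3 follows because $0\le o_s\le r_s$. Finally, $e(Y)\le\sum_{s\in Y}w_so_s$. □

We say that a linear order $\preceq$ on $\Phi$ has *width at most $\sigma$* if, for each $t\in\Phi$, some set $S_t\subseteq\Phi$ with $w(S_t)\le\sigma$ contains an end of every edge $ss'$ of $H[\Phi]$ with $s\preceq t\preceq s'$.

We use the following theorem of Stromquist and Woodall [16]. Given $m$ finite nonatomic measures on an interval and $p\in[0,1]$, some union of at most $m$ intervals carries the fraction $p$ of each measure.

**Lemma 2** *If $\Phi$ has an order of width at most $\sigma$, then some $z\in\mathcal Z$ satisfies $F(z)\ge\overline V-288\,\varepsilon^2\rho\sigma$. Given the order and the sets $S_t$, such a point can be found in polynomial time.*

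*Proof* If $\Phi=\emptyset$, take $z=z^0$. Otherwise write $\Phi=\Phi_1\cup\Phi_2$, where $z^0=2p_k-1$ on $\Phi_k$ and $p_1>p_2$. (If there is only one value, take $\Phi_2=\emptyset$ and $p_2=0$.)

Assign consecutive closed unit intervals $\Lambda_t$ to the terminals of $\Phi$, following the order. Each of the four sets $\Phi_k\cap I$ and $\Phi_k\cap J$ defines a measure, with density $w_t$ on $\Lambda_t$ for each of its members $t$.

Choose a union $\Omega_1$ of at most four intervals that carries the fraction $p_1$ of all four measures. Concatenate these intervals and apply the theorem again, to the two measures of $\Phi_2$, with fraction $p_2/p_1$. This gives a set $\Omega_2\subseteq\Omega_1$. Together the two sets have at most 12 endpoints. For each endpoint choose a terminal $t$ whose interval contains it, and let $S$ be the union of the corresponding sets $S_t$. Then $w(S)\le12\sigma$.

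Put $y_t=2|\Lambda_t\cap\Omega_k|-1$ for $t\in\Phi_k$, and $y_t=z^0_t$ elsewhere. Then $y\in\mathcal Z$, and $L_\theta(y)=\overline V$ for the orientation of Lemma 1.

We claim that, at $y$, every nonzero term $(s,t)$ of the sum in (3) has an end in $S$. Such a term has $\theta_{st}>0$, $y_s>-1$ and $y_t<1$. Therefore $-1<z^0_s\le z^0_t<1$. So $s\in\Phi_k$ and $t\in\Phi_l$ with $\Omega_k\subseteq\Omega_l$. If neither end is in $S$, no endpoint lies in the interior of the convex hull of $\Lambda_s\cup\Lambda_t$. Since $y_s>-1$, this interior lies in $\Omega_k$, and hence in $\Omega_l$. Then $y_t=1$, a contradiction.

*Case 1.* $\varepsilon\le\frac12$. By Lemma 1, the edges that meet $S$ have total weight at most $6\rho\,w(S)$. Each edge contributes at most four times its weight to the sum in (3). Thus $F(y)\ge\overline V-24\varepsilon^2\rho\,w(S)$.

*Case 2.* $\varepsilon>\frac12$. Obtain $y'$ from $y$ by raising the coordinates in $S$ to 1. Since $\lambda\ge0$, we have $L_\theta(y')\ge\overline V$. Every nonzero term $(s,t)$ now has $s\in S$, so

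$$F(y')\ge\overline V-4\varepsilon^2\sum_{s\in S}w_so_s\ge\overline V-8\varepsilon^2\rho\,w(S).$$

Let $a_I=\sum_Iw_ty'_t$ and $a_J=\sum_Jw_ty'_t$. These are nonnegative and have sum at most $2w(S)$. Define $z\in\mathcal Z$ by $1+z_t=(1+y'_t)/(1+a_I)$ on $I$, and similarly on $J$. Each coordinate decreases by at most $2a_I$ or $2a_J$, according to its side. On the cube, $\partial F/\partial z_t\le\varepsilon(1+\varepsilon)w_tr_t$. Hence

$$F(y')-F(z)\le4\varepsilon(1+\varepsilon)\rho\,w(S)\le12\varepsilon^2\rho\,w(S).$$

In both cases the total loss is at most $24\varepsilon^2\rho\,w(S)\le288\varepsilon^2\rho\sigma$. To compute each $\Omega_k$, enumerate the pieces of constant density that contain its boundedly many endpoints, and solve a linear feasibility problem for each choice. □

## 4 Separators for Exposure Graphs

In this section the terminals may have arbitrary positive weights, and $\rho=e(T)$. We assume that the layout of $G$ has no $K_h$ minor, where $h\ge4$. Let $\gamma\ge1$ be such that every simple $K_h$-minor-free graph on $n$ vertices has at most $\gamma n$ edges. One can take $\gamma=O(h\sqrt{\log h})$ [17].

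Discard the isolated terminals, and define the truncated weights $\mu_t=\min\{w_t,r_t\}$.

### 4.1 Folding the Network

For a junction $v$, let $I(v)$ be the set of attack terminals that reach $v$, and let $J(v)$ be the set of population terminals that $v$ reaches. Call $v$ *early* if $\mu(I(v))\le\mu(J(v))$, and *late* otherwise.

Add each attack terminal to $G$ as an early node with an arc to its junction. Add each population terminal as a late node with an arc from its junction. Along an arc, $I(v)$ grows and $J(v)$ shrinks, so no arc goes from a late node to an early node.

Form a digraph $D$ as follows. Keep the arcs between early nodes, and reverse the arcs between late nodes. Replace each arc from an early node $u$ to a late node $v$ by a new node that receives arcs from both $u$ and $v$. The underlying graph has only acquired leaves and subdivisions, so it has no $K_h$ minor.

Let $T(v)$ be the set of terminals that reach $v$ in $D$. This set is $\{v\}$ at a terminal, $I(v)$ at an early junction, and $J(v)$ at a late junction. At a new node it is the union of the sets of its two neighbors.

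Let $\Gamma$ be the graph that joins two terminals when they lie in a common set $T(v)$. Its edges between $I$ and $J$ are exactly the edges of $H$, because a path from $i$ to $j$ in the unfolded network has exactly one arc from an early node to a late node. Let $\ell_t$ be the $\mu$-weight of the closed neighborhood of $t$ in $\Gamma$, and let $W=\sum_t\mu_t\ell_t$.

**Lemma 3** $W\le68\gamma\rho$.

*Proof* Two attack terminals are adjacent only if they lie in $T(v)$ for an early junction $v$. For $k\in\{2^p:p\in\mathbb Z\}$, let $P_k$ be the set of pairs for which such a $v$ exists with $k/2<\mu(T(v))\le k$. Let $U_k$ be the set of terminals in these pairs. Each $t\in U_k$ has $\mu_t\le k$. It also has $r_t\ge\mu(J(v))>k/2$, because its junction $v$ above is early.

Sample $Q\subseteq U_k$ by including each $t$ independently with probability $\mu_t/(2k)$. Call $T(v)\cap Q$ the *trace* of a node $v$, and call a pair *visible* if it is the trace of some node.

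Traces grow along directed paths. Hence, for $t\in Q$, the nodes with trace $\{t\}$ form a connected set containing $t$. If $v$ has trace $\{s,t\}$, the directed paths from $s$ and $t$ to $v$ join the sets of $s$ and $t$ through nodes of trace $\{s,t\}$. Distinct pairs use disjoint sets of such nodes. The visible pairs thus form a minor of $D$, and there are at most $\gamma|Q|$ of them.

A pair $\{s,t\}\in P_k$ is visible if both members are sampled and no other member of its set $T(v)$ is sampled. This has probability at least $\mu_s\mu_t/(8k^2)$. Taking expectations gives

$$\sum_{\{s,t\}\in P_k}\mu_s\mu_t\le4\gamma k\,\mu(U_k).$$

The powers of two below $2r_t$ sum to at most $4r_t$. Summing over $k$, we find that the edges of $\Gamma$ within $I$ have total $\mu$-weight at most $16\gamma\sum_I\mu_tr_t\le16\gamma\rho$. The same argument applies to $J$, with late junctions.

Finally, $\sum_t\mu_t^2\le\sum_tw_tr_t=2\rho$. Therefore $W\le2\rho+2(\rho+32\gamma\rho)\le68\gamma\rho$. □

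### 4.2 Finding a Separator

Fix any nonnegative weighting $\nu$ of the terminals, and call a set *heavy* if its $\nu$-weight exceeds $\nu(T)/2$.

**Lemma 4** *One can find in polynomial time a set $S$ with $\mu(S)\le3h^{3/2}\sqrt W$ such that $\Gamma-S$ has no heavy component.*

*Proof* Let $K=\sqrt{hW}$ and $S_0=\{t:\ell_t>K\}$. Then $\mu(S_0)\le W/K\le K$. Remove the members of $S_0$ from all the sets $T(v)$. For $t\in U\subseteq T\setminus S_0$, define

$$B(U)=\{v:\emptyset\ne T(v)\subseteq U\},\qquad R_t(U)=\{v\in B(U):t\in T(v)\}.$$

A directed path from $t$ to a node of $R_t(U)$ stays in $R_t(U)$, so this set is connected. Let $\Gamma_U$ be the intersection graph of the sets $R_t(U)$, $t\in U$.

We maintain a heavy set $U$ and disjoint, connected, pairwise adjacent node sets $C_1,\dots,C_k$ outside $B(U)$. The excluded minor forces $k<h$. Let $A_p$ be the set of $t\in U$ for which an arc goes from $R_t(U)$ to $C_p$, and let $A=\bigcup_pA_p$. We maintain two further conditions:

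- every arc leaving $B(U)$ ends in some $C_p$; and,
- $\mu(A_p)\le2K$ for every $p$.

Initially $U=T\setminus S_0$ and $k=0$. If this set is not heavy, we return $S_0$.

*Stopping.* If $t\in U\setminus A$, no directed path from $t$ leaves $B(U)$. All its neighbors in $\Gamma-S_0$ are then neighbors in $\Gamma_U$. Thus, for $Z\subseteq U$, each component of $\Gamma-(S_0\cup A\cup Z)$ either misses $U$, and so is not heavy, or lies in a component of $\Gamma_U-Z$.

We may therefore stop on finding a set $Z$ with $\mu(Z)\le2K$ such that $\Gamma_U-Z$ has no heavy component. The set $S_0\cup A\cup Z$ then has weight at most $K+2(h-1)K+2K\le3hK$, as required.

*Absorbing.* To absorb $Y\subseteq U$ into $C_p$, add $\bigcup_{t\in Y}R_t(U)=B(U)\setminus B(U\setminus Y)$ to $C_p$, and replace $U$ by $U\setminus Y$. This preserves the condition on leaving arcs, and no $A_q$ with $q\ne p$ grows. An arc from $R_t(U\setminus Y)$ to an added node ends in $R_t(U)$. Hence the new $A_p$ is contained in $(A_p\cup N(Y))\setminus Y$, where $N$ denotes the neighborhood in $\Gamma_U$.

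We repeatedly apply the first applicable case below. In Cases 2 and 3, if $U\setminus Y$ is not heavy, we stop with $Z=Y$ instead of absorbing.

*Case 1.* Some $A_p$ is empty. Discard $C_p$.

*Case 2.* Some $A_p$ has weight at most $K$. Absorb a singleton $Y=\{t\}\subseteq A_p$ into $C_p$. The set $C_p$ stays connected, and the new $A_p$ has weight at most $K+\ell_t\le2K$.

*Case 3.* Either $k=0$, or $\Gamma_U$ has a walk of length at most $2K$ that starts in $A_1$ and visits $A_2,\dots,A_k$ in order. Here the length is the sum of $\ell$ along the walk, and one visit may serve several consecutive sets. Let $Y$ be the vertex set of the walk, or any singleton if $k=0$. Absorb $Y$ into a new set $C_{k+1}$. This set is connected and adjacent to every $C_p$, and $\mu(A_{k+1})\le\sum_{t\in Y}\ell_t\le2K$.

*Case 4.* Otherwise, let $f_p(t)$ be the least length of a walk that starts in $A_1$, visits $A_2,\dots,A_p$ in order, and ends at $t$. Put $f_p(t)=\infty$ if there is none. For $0<\xi\le2K$, let

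$$Z_\xi=\{t\in U:f_p(t)-\ell_t<\xi\le f_p(t)\text{ for some }p\}.$$

The average of $\mu(Z_\xi)$ over $\xi$ is at most $hW/(2K)\le K$. Fix $Z=Z_\xi$ with $\mu(Z)\le K$.

No component of $\Gamma_U-Z$ meets every $A_p$. To see this, suppose one does. At a vertex of $A_1$ in it we have $f_1(t)=\ell_t$, so $f_1(t)<\xi$. Adjacent vertices satisfy $f_p(t')-\ell_{t'}\le f_p(t)$, so the inequality $f_p<\xi$ spreads from one vertex to the whole component. At a vertex of $A_{p+1}$ it implies $f_{p+1}<\xi$. By induction $f_k<\xi\le2K$ on the component, and Case 3 would apply.

If $\Gamma_U-Z$ has no heavy component, stop. Otherwise its heavy component misses some $A_p$. Let $Y$ be the union of the components that meet this $A_p$. It is nonempty because $\mu(A_p)>K\ge\mu(Z)$. Absorb $Y$ into $C_p$. Then $C_p$ stays connected, $U$ stays heavy, and the new $A_p$ lies in $Z$.

Case 1 decreases $k$, and the other cases shrink $U$. The process therefore stops after $O(|T|)$ steps, each of which reduces to shortest-path and connectivity computations. □

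**Theorem 2** *Suppose the layout of $G$ has no $K_h$ minor, and let $c_h=25h^{3/2}\sqrt\gamma$. For all weights $w>0$ and $\nu\ge0$, one can find in polynomial time a set $S'\subseteq T$ with $w(S')\le c_h\sqrt\rho$ such that every component of $H-S'$ that contains an edge has $\nu$-weight at most $\nu(T)/2$.*

*Proof* Lemmas 3 and 4 give a set $S$ with $\mu(S)\le c_h\sqrt\rho$. Form $S'$ by keeping each $t\in S$ with $w_t\le r_t$, and replacing each other member by its neighborhood in $H$. Then $w(S')\le\mu(S)$, and every member of $S\setminus S'$ is isolated in $H-S'$. A component that contains an edge thus avoids $S$, and lies in a component of $\Gamma-S$. □

## 5 Error Bounds

### 5.1 Upper Bounds

By Lemma 2, it suffices to order $\Phi$ with small width. We need two observations.

**Lemma 5** *Let $Y\subseteq\Phi$, and let $v$ be a junction. The edges of $H[Y]$ that arise from paths through $v$ are covered by a subset of $Y$ of weight at most $\min\{4\rho,\sqrt{e(Y)}\}$.*

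*Proof* These edges form a complete bipartite graph between $I(v)\cap Y$ and $J(v)\cap Y$. Let its sides have weights $a\le b$. Then $a^2\le ab\le e(Y)$. Lemma 1 also gives $ab\le2\rho(a+b)\le4\rho b$. The lighter side is the required cover. □

**Lemma 6** *Let $f\ge0$ be nondecreasing. Suppose every $Y\subseteq\Phi$ has a subset $S$ with $w(S)\le f(e(Y))$ such that each component of $H[Y]-S$ has edge weight at most $e(Y)/2$. Then $\Phi$ has an order of width at most $\sum_{k\ge0}f(2^{-k}\rho)$.*

*Proof* Starting with $Y=\Phi$, list $S$ first and then the components one after another, each ordered recursively. Sets without edges are ordered arbitrarily. An edge $ss'$ with $s\preceq t\preceq s'$ either meets $S$ or lies in the component containing $t$. The bound follows by induction. □

**Theorem 3** *For every placement and all weights, the following bounds hold.*

1. *If the layout has pathwidth at most $\tau$, then $\overline V-V\le1152(\tau+1)\,\varepsilon^2\rho^2$.*
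2. *If it has treewidth at most $\tau$, then $\overline V-V\le2304(\tau+1)\,\varepsilon^2\rho^2\log_2(2/\rho)$.*
3. *If it has no $K_h$ minor, then one can find in polynomial time a point $z\in\mathcal Z$ with $\overline V-V\le\overline V-F(z)\le1008\,c_h\,\varepsilon^2\rho^{3/2}$.*

*Proof* For part 1, fix a path decomposition. Assign each terminal to the first bag containing its junction, and order $\Phi$ by bags. If $s\preceq t\preceq s'$, every path between the junctions of $s$ and $s'$ meets the bag of $t$. By Lemma 5, the width is at most $4(\tau+1)\rho$.

For the other parts, let $Y\subseteq\Phi$. For $t\in Y$, let $\nu_t$ be the total weight of the edges of $H[Y]$ at $t$. Then $\nu(Y)=2e(Y)$, and a subset with at most half the $\nu$-weight has edge weight at most $e(Y)/2$.

For part 2, place each $\nu_t$ on the junction of $t$. A tree decomposition has a bag whose removal leaves components with at most half the total weight. Delete from $Y$ the covers that Lemma 5 gives for the junctions of this bag. Each remaining edge arises from a path that avoids the bag. So each remaining component of $H[Y]$ that has an edge lies over one component of the layout minus the bag. Lemma 6 now gives width at most

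$$(\tau+1)\sum_{k\ge0}\min\{4\rho,\,2^{-k/2}\sqrt\rho\}\le(\tau+1)\rho\Big(4\Big\lceil\log_2\frac1\rho\Big\rceil+\frac72\Big)\le8(\tau+1)\rho\log_2\frac2\rho.$$

For part 3, apply Theorem 2 with $Y$ as the set of terminals. Lemma 6 gives width at most $c_h\sqrt\rho\sum_{k\ge0}2^{-k/2}\le\frac72c_h\sqrt\rho$, and the order and its covers are found in polynomial time.

In each part, Lemma 2 completes the proof. □

Robertson and Seymour proved that excluding a forest as a minor bounds the pathwidth [14], and that excluding a planar graph bounds the treewidth [15]. Each function $\phi$ in Theorem 1 is increasing on $(0,1]$. Hence Theorem 3 and inequality (2) give all four upper bounds.

### 5.2 Lower Bounds

Let $b(Q)$ be the bisection width of a graph $Q$. This is the least number of edges between two complementary vertex sets whose sizes differ by at most 1.

**Lemma 7** *Let $Q$ be a bipartite graph with $n$ vertices and maximum degree at most 4. Attach a pendant path with three new vertices to every vertex, and add two isolated vertices. For every $\varepsilon\in(0,1)$, this layout carries an instance with $\rho\le1/n$ and*

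$$\overline V-V\ge\frac{\varepsilon^2\,(b(Q)-4)}{968\,n^2}.$$

*Proof* Extend the bipartition to the new vertices, with one isolated vertex in each class. Put attack terminals on one class and population terminals on the other. Direct all pipes from the first class to the second, and use no sensors. Then $H$ is the layout itself.

We first use unnormalized weights, for which (3) and (4) remain valid. For $s\in Q$ with pendant path $s,p,q,q'$, set

$$w_s=1,\qquad w_p=\frac{5-\deg_Q(s)}{1+\varepsilon},\qquad w_q=w_{q'}=6.$$

Give each isolated terminal the total weight of the pendant terminals on its side. Let $z^0$ be 0 on $Q$, 1 on the pendant terminals, and $-1$ on the isolated terminals. Then $z^0\in\mathcal Z$.

Put $\theta_{sp}=1$ on each attaching edge, and $\theta=\frac12$ on all other edges. Then $L_\theta(z^0)=\overline F(z^0)\le\overline V$. By (4), we have $\lambda=5\varepsilon$ on $Q$, $\lambda\ge6\varepsilon$ on the pendant terminals, and $\lambda=0$ on the isolated terminals. For $z\in\mathcal Z$, the constant sums give

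$$L_\theta(z^0)-L_\theta(z)=\sum_tw_t(\lambda_t-5\varepsilon)(z^0_t-z_t)\ge\varepsilon\sum_{t\notin Q}w_t|z^0_t-z_t|\ge\varepsilon\Big|\sum_{s\in Q}z_s\Big|.$$

Keeping only the edges of $Q$ in (3), we obtain $\overline V-F(z)\ge\varepsilon^2\beta$, where

$$\beta=\Big|\sum_{s\in Q}z_s\Big|+\sum_{st\in E(Q)}(1-z_sz_t).$$

Since $F$ is bilinear, it has a maximizer $z$ at an extreme point of $\mathcal Z$. Such a point has at most one fractional coordinate on each side. Round $z$ to its signs $y$ on $Q$, treating 0 as positive. Every edge cut by $y$ has $1-z_sz_t\ge1$, and $|\sum_Qy_s|\le|\sum_Qz_s|+2$.

Changing at most $\frac12|\sum_Qy_s|$ signs produces a bisection, and each change cuts at most four more edges. Thus $b(Q)\le2\beta+4$.

Each side has total weight between $13n$ and $22n$, and the total edge weight is at most $(2+5+30+36)n=73n$. Normalizing divides $\rho$, $V$ and $\overline V$ by the product of the two side weights. This gives both claims. □

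We now prove the lower bounds of Theorem 1, using one family in each case.

*Case 1. Paths.* Take $n$ disjoint arcs, with $n$ odd. Put attack weight $1/n$ on each tail and population $1/n$ on each head. Then $\rho=1/n$, $\overline F(0)=(1+\varepsilon^2)\rho$, and $F(z)=\rho+\varepsilon^2n^{-2}\sum_{ij\in H}z_iz_j$ on $\mathcal Z$. By parity, every extreme point has a zero coordinate. Hence $\overline V-V\ge\varepsilon^2/n^2$.

*Case 2. Forests.* Let $Q$ be the complete ternary tree with $n=1+3+\dots+3^k$ vertices. We recall the standard proof that $b(Q)\ge k/2$. In a bisection with $b$ edges, the size of the part without the root is a signed sum of $b$ subtree sizes, each of the form $(3^j-1)/2$. So $n$ is a sum of at most $2b+1$ signed powers of 3. Carrying to the balanced ternary expansion never increases the number of terms, and that expansion of $n$ has $k+1$ terms. Lemma 7 therefore gives error $\Omega(\varepsilon^2n^{-2}\log n)$ on a forest.

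*Case 3. Planar graphs.* The square grid with $n$ vertices has bisection width $\Omega(\sqrt n)$. Lemma 7 gives error $\Omega(\varepsilon^2n^{-3/2})$ on a planar layout.

*Case 4. All graphs.* Subdivide every edge of a cubic expander [5]. The result is bipartite and has bisection width $\Omega(n)$, so Lemma 7 gives error $\Omega(\varepsilon^2/n)$.

In each family the central exposure is at most $1/n$, and consecutive available sizes have bounded ratio. Given $\rho$, take the smallest size that exceeds both $1/\rho$ and a sufficiently large absolute constant. Then $n=\Theta(1/\rho)$, and the error is $\Omega(\varepsilon^2\phi(\rho))$. This completes the proof of Theorem 1. □

## 6 Algorithmic Consequences

### 6.1 One Integer Program

Carr et al. [6] use duality to write their linearly weighted model as one mixed-integer linear program (MILP). The same device applies to $\overline V$. On each side, the maximum of $\sum w_t\lambda_tz_t$ equals $\min_\pi\sum w_t|\lambda_t-\pi|$. Substituting $f_{ij}=x_{ij}(\theta_{ij}-\theta_{ji})$ in (4), we can write $\min_{x\in X}\overline V(x)$ as

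$$\begin{aligned}\min\ &(1+\varepsilon^2)\sum_{i,j}\hat\alpha_i\hat\delta_jx_{ij}+\sum_i\hat\alpha_i|\lambda_i-\pi|+\sum_j\hat\delta_j|\lambda'_j-\pi'|:\\ &\lambda_i=\varepsilon\sum_j\hat\delta_j(x_{ij}+\varepsilon f_{ij}),\qquad\lambda'_j=\varepsilon\sum_i\hat\alpha_i(x_{ij}-\varepsilon f_{ij}),\\ &|f_{ij}|\le x_{ij},\qquad x\in X.\end{aligned}\tag{5}$$

After the absolute values are linearized, this adds only continuous variables and linear constraints to the central MILP.

**Corollary 1** *Suppose the layout belongs to a class $\mathcal C$ as in Theorem 1, and put $\phi(0)=0$. If $V^*=\min_XV$ and $\tilde x$ solves (5), then $V(\tilde x)\le V^*+C\varepsilon^2\phi(V^*)$. In particular, on planar layouts $\tilde x$ is optimal within a factor $1+O(\varepsilon^2\sqrt{V^*})$.*

*Proof* Let $x^*$ attain $V^*$. Since $\rho(x^*)\le V^*$, we have $V(\tilde x)\le\overline V(\tilde x)\le\overline V(x^*)\le V^*+C\varepsilon^2\phi(V^*)$. □

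### 6.2 An Approximation Scheme

Theorem 3 is accurate when $\rho$ is small. When $\rho$ is large, we can use the exhaustive sampling method of Arora, Karger and Karpinski [2].

**Theorem 4** *Fix $h$. Suppose we are given a placement on a $K_h$-minor-free layout, rational data, and $\eta\in(0,1)$. A deterministic algorithm finds $z\in\mathcal Z$ with $F(z)\ge(1-\eta\varepsilon^2)V$, in time $2^{O(\eta^{-4})}$ times a polynomial in the input size.*

*Proof* Let $z^*$ maximize $F$, and put $g_i=\sum_jw_jx_{ij}z^*_j$. With the population coordinates fixed at $z^*$, the objective is a constant plus $\varepsilon\sum_iw_iz_i(r_i+\varepsilon g_i)$.

Partition $[0,1)$ into intervals of lengths $w_j$, $j\in J$. Take $\xi,\zeta$ independent and uniform on $[0,1)$. For $1\le l\le k$, let $j_l$ index the interval containing $\xi+l\zeta$ modulo 1. These samples are pairwise independent, with distribution $w$. Given them, draw independent signs $b_l$ with means $z^*_{j_l}$.

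The estimate $\tilde g_i=\frac1k\sum_lx_{ij_l}b_l$ has mean $g_i$ and variance at most $r_i/k$. Some outcome therefore satisfies

$$\sum_iw_i|\tilde g_i-g_i|\le\sum_iw_i\sqrt{r_i/k}\le\sqrt{\rho/k}.$$

For this outcome, optimize the attack coordinates with $\tilde g$ in place of $g$, and then optimize the population coordinates exactly. The resulting value is at least $V-2\varepsilon^2\sqrt{\rho/k}$.

The tuple $(j_1,\dots,j_k)$ is constant on the cells of an arrangement of $O(k^2|J|)$ lines in the unit square. We can thus try every outcome of positive probability in time $2^k$ times a polynomial.

Return the best of these points and the point from part 3 of Theorem 3. Bounding a minimum by a geometric mean, we see that the loss is at most

$$\varepsilon^2\min\big\{1008\,c_h\rho^{3/2},\ 2\sqrt{\rho/k}\big\}\le\sqrt{2016\,c_h}\;\varepsilon^2k^{-1/4}\rho.$$

Since $\rho\le V$, it suffices to take $k=\lceil(2016\,c_h)^2\eta^{-4}\rceil$. □

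## 7 Discussion

The worst error of the termwise relaxation is governed by the layout and by the central exposure. A relative error of order $\varepsilon^2$ persists at small exposure on unrestricted networks. It also persists on disjoint paths if the McCormick bounds are aggregated. With termwise bounds, excluding any one minor makes the relative error vanish with the exposure.

Our constants are large, and we have made no computational study. In particular, the theorems give rates and do not account numerically for the close agreement seen in the experiments of [6]. The best constants for trees and planar networks remain to be found. Further, Theorem 4 evaluates a given placement; choosing a placement by Corollary 1 still requires solving a MILP.

We have assumed one flow pattern and proportional intervals. If several flow patterns share one uncertain population vector, the exposure graph combines several reachability relations, and the folding in Section 4.1 no longer applies. Determining the rates for that model is a natural next question.
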